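# Lossless Subsampling in Compound Symmetric Longitudinal Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subsampling methods approximate a full-data estimate by maximizing a weighted likelihood over a few subjects. This paper asks how many subjects are needed to reproduce the estimate exactly, when the subjects and their nonnegative weights may be chosen freely. We consider the balanced Gaussian longitudinal model with compound symmetric covariance, $n\ge2$ measurements per subject and $d\ge2$ regression coefficients including an intercept. There are $d+2$ parameters, so $d+3$ subjects always reproduce the likelihood equations at the estimate. Nevertheless, among data sets with a unique maximum likelihood estimate, the worst-case number needed to reproduce that estimate is exactly $d(d+2)$. This remains true when the correlation is confined to any open interval. We then determine, up to factors depending only on $n$, how the number decreases when the maximum is separated by a margin $\varepsilon\le1/(4n)$. With unrestricted correlation its order is $d\min(d,1/\varepsilon)$. Finally, if the model is correct, the design has full rank and the number of subjects grows faster than $d$, then $O(d)$ subjects suffice with probability tending to one.

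**Keywords:** Compound symmetry; Data selection; Loewner matrix; Multimodal likelihood; Optimal subsampling

## 1 Introduction

When a data set is too large to analyze conveniently, it is common to fit the model to a weighted subsample. Wang et al (2018) derived sampling probabilities that minimize the asymptotic mean squared error of such an estimator in logistic regression. Wang, Wang and Ravishanker (2023) did the same for longitudinal data, sampling whole subjects and estimating regression and covariance parameters together. Related work treats marginal models (Han and Fu, 2023) and quantile regression (Li et al, 2026). The target of these methods is the full-data estimate. It is therefore natural to ask how small a subsample can be if it is to reach this target with no error.

For convex losses the answer is known. Hanneke et al (2025) showed that $p+1$ weighted observations suffice for strictly convex losses with $p$ parameters, and that $2p$ suffice for minimum-norm least squares. Zhang (2026) found the exact threshold for vector-valued least squares, which is again at most twice the number of parameters. Without convexity, one can still preserve all sufficient statistics by Carathéodory's theorem, as Maalouf et al (2019) do for least squares. This takes a number of observations quadratic in the number of covariates, and it seems wasteful when only the maximizer is wanted. We show that for longitudinal data it cannot be improved by more than one subject in the worst case.

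We use the model of Wang et al (2023),

$$y_i=X_i\beta+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,V),\qquad i=1,\dots,m, \tag{1}$$

where the errors are independent, $y_i\in\mathbb R^n$, and $X_i$ is a nonrandom $n\times d$ matrix whose first column is $\mathbf 1$. The covariance matrix is compound symmetric:

$$V=\sigma^2\{(1-\rho)I+\rho J\},\qquad J=\mathbf 1\mathbf 1',\qquad -1/(n-1)<\rho<1. \tag{2}$$

Throughout, $n\ge2$ and $d\ge2$.

The log-likelihood of this model is not concave. The possibility of two local maxima goes back to Maddala (1971); see also Breusch (1987). Gross et al (2012) and Grządziel (2016) bounded the number of solutions of the likelihood equations in variance component models. We construct data with $d$ global maxima at prescribed correlations. On suitable data of this kind, a subsample that keeps one maximum on top must solve the $d+2$ likelihood equations at all $d$ of them. This is the source of the number $d(d+2)$. To our knowledge, no lower bound superlinear in $d$ was previously available for this problem, and no subquadratic upper bound under a margin condition.

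Section 2 describes the profile likelihood and its modes. Section 3 gives the exact worst-case subsample size, its dependence on the margin, and its order under the model. Section 4 works through an example, and Section 5 discusses the scope of the results. All proofs are in the appendices.

## 2 Profile likelihood in longitudinal models

It is convenient to replace $(\sigma^2,\rho)$ by

$$\lambda=\sigma^2(1-\rho),\qquad t=\frac{1-\rho}{1+(n-1)\rho},$$

so that the eigenvalues of $V$ are $\lambda$, with multiplicity $n-1$, and $\lambda/t$. The parameter $\theta=(\beta,\lambda,t)$ ranges over $\mathbb R^d\times(0,\infty)\times\mathcal T$, where $\mathcal T\subseteq(0,\infty)$ is a fixed nonempty open interval. The full range in (2) is $\mathcal T=(0,\infty)$, and positive correlation is $\mathcal T=(0,1)$. A maximizer always means a global maximizer over this parameter space.

Write $\alpha=1/n$, and $A[v]=v'Av$ for a symmetric matrix $A$. With $Z_i=(y_i,X_i)$, define

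$$W_i=Z_i'(I-J/n)Z_i,\qquad B_i=Z_i'(J/n)Z_i,\qquad v(\beta)=(1,-\beta')'.$$

A *subsample* is a probability vector $w=(w_1,\dots,w_m)$, and its *size* is the number of its positive entries. Put $W_w=\sum_iw_iW_i$ and $B_w=\sum_iw_iB_i$. The weighted log-likelihood $M_w$ satisfies

$$-2M_w(\theta)=n\log(2\pi\lambda)-\log t+\lambda^{-1}(W_w+tB_w)[v(\beta)]. \tag{3}$$

Define

$$R_w(t)=\min_\beta\,(W_w+tB_w)[v(\beta)],\qquad F_w(t)=t^{-\alpha}R_w(t). \tag{4}$$

We drop the subscript for the full data, where $w_i=1/m$.

If $R_w(t)=0$, the likelihood is unbounded. Otherwise the minimum of (3) over $(\beta,\lambda)$ is $n\log\{2\pi eF_w(t)/n\}$. Hence $\theta$ maximizes $M_w$ exactly when $t$ minimizes $F_w$, $\beta$ attains the minimum in (4), and $\lambda=R_w(t)/n$.

**Theorem 1** *If the matrix obtained by stacking $Z_1,\dots,Z_m$ has full column rank, then the profile likelihood of $t$ has at most $d$ local maxima. Conversely, for any distinct $t_1,\dots,t_d\in\mathcal T$, there is a data set whose likelihood has exactly $d$ global maximizers, with $t$-coordinates $t_1,\dots,t_d$.*

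The first statement is a degree count of the kind used by Gross et al (2012) and Grządziel (2016). The second is the one we need. Its proof uses the positive definite divided-difference matrices of $t^{1/n}$ (Löwner, 1934) as the within-subject and between-subject moment matrices.

## 3 Lossless subsamples for longitudinal models

Suppose that the full data $\mathcal D_m$ have a unique maximum likelihood estimate (MLE) $\hat\theta$. Call a subsample $w$ *lossless* if $\hat\theta$ is also the unique maximizer of $M_w$. Let $r(\mathcal D_m)$ be the smallest size of a lossless subsample.

The uniform, leverage-based, gradient-based and optimal methods of Wang et al (2023) all maximize some $M_w$, with size at most the total number of draws. A lower bound on $r(\mathcal D_m)$ therefore applies to every realization of these methods, and to any other rule for selecting and weighting subjects.

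By Carathéodory's theorem, some subsample of size at most $d+3$ has zero score at $\hat\theta$. Keeping $\hat\theta$ as the maximizer can cost much more.

**Theorem 2** *Let $n\ge2$, $d\ge2$, and let $\mathcal T$ be any nonempty open interval in $(0,\infty)$.*

*(a) Every data set with a unique MLE satisfies $r(\mathcal D_m)\le d(d+2)$.*

*(b) There are a data set with a unique MLE $\hat\theta$ and a neighborhood $U$ of $\hat\theta$ such that no subsample of size less than $d(d+2)$ has a maximizer in $U$.*

*In particular, the largest possible value of $r(\mathcal D_m)$ is $d(d+2)$.*

**Remark 1:** The pairs $(W_i,B_i)$ lie in a space of dimension $(d+1)^2=d(d+2)+1$, so that many subjects reproduce the entire likelihood function. In the worst case, asking only for its maximizer saves a single subject from this bound.

**Remark 2:** Part (b) is stable. The set $U$ can be chosen so that, after any sufficiently small perturbation of the responses and non-intercept covariates, the full likelihood has a maximizer in $U$ but no subsample of size less than $d(d+2)$ does.

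The data in Theorem 2(b) have nearly tied modes. To measure how far a data set is from a tie, put $\Delta(t,u)=|t-u|/(t+u)$. We say that the data have *margin* $\varepsilon$ if the MLE is unique and

$$F(t)\ge F(\hat t)\{1+\varepsilon\Delta(t,\hat t)^2\}\qquad\text{for all }t\in\mathcal T. \tag{5}$$

This requires quadratic decay of the profile log-likelihood near $\hat t$ and a gap away from $\hat t$. Let $r^*(\varepsilon)$ be the largest value of $r(\mathcal D_m)$ over all $m$ and all data sets with margin $\varepsilon$. Let $L=\log(\sup\mathcal T/\inf\mathcal T)$, and set

$$\Psi=L\log\Big(1+\frac1{\varepsilon L}\Big),\qquad\text{with }\Psi=1/\varepsilon\text{ if }L=\infty.$$

**Theorem 3** *There are absolute constants $c,C>0$ such that, for $n\ge2$, $d\ge2$, $1\le L\le\infty$ and $0<\varepsilon\le1/(4n)$,*

$$\frac cn\,d\min(d,1+\Psi)\le r^*(\varepsilon)\le C\,d\min(d,1+\Psi). \tag{6}$$

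For fixed $n$, the order is $d\min(d,1/\varepsilon)$ if the correlation is unrestricted, or only required to be positive. For a fixed finite $L\ge1$ it is $d\min\{d,\log(1/\varepsilon)\}$. Keeping $\rho$ away from the ends of its range thus leaves the worst case of Theorem 2 unchanged, but quadratic order then requires an exponentially small margin.

**Remark 3:** For every data set with a unique MLE, every $L\ge1$ and every integer $K\ge4$, the proof gives a subsample of size $O(Kd)$ with

$$\big\{1-6K^{-1}e^{-K/L}\Delta(t,\hat t)^2\big\}F(t)\le F_w(t)\le F(t),\qquad t\in\mathcal T. \tag{7}$$

Spectral sparsification alone (Batson et al, 2012) gives a relative error of order $K^{-1/2}$ at this size and does not preserve $\hat\theta$.

Data generated by the model are far from the worst case.

**Theorem 4** *Suppose that (1) and (2) hold with $n$, $\sigma^2$ and $\rho$ fixed, and with the true $t$ in $\mathcal T$. Let the stacked design matrix have rank $d$, and let $m/d\to\infty$. Then, with probability tending to one, the MLE is unique and*

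$$d/n\le r(\mathcal D_m)\le Cd,$$

*where $C$ is an absolute constant.*

No moment or leverage condition on the covariates is needed, and $d$ may grow with $m$.

## 4 An Example and Analysis

Take $n=d=2$ and $\mathcal T=(0,1)$. For $k=1,2$, compute a subject's two residuals at intercept $0$ and slope $k-1$. Let $a_k$ and $b_k$ be their difference and their sum, each divided by $\sqrt2$. Suppose that, averaged over subjects,

$$\overline b=0,\qquad \overline{aa'}=\begin{pmatrix}1/4&1/5\\1/5&1/6\end{pmatrix},\qquad \overline{bb'}=\begin{pmatrix}1&6/5\\6/5&3/2\end{pmatrix}. \tag{8}$$

Direct calculation gives

$$F(t)=\frac{1+37t+36t^2}{10\sqrt t\,(1+6t)}=1+\frac{(1-2\sqrt t)^2(1-3\sqrt t)^2}{10\sqrt t\,(1+6t)}.$$

There are two global maximizers, one with slope $0$ and $\rho=0.6$, and one with slope $1$ and $\rho=0.8$.

Suppose further that every subject satisfies $2a_1^2+b_1^2/2=3a_2^2+b_2^2/3$. Each subject then has the same likelihood at the two maximizers, so no weighting can prefer one to the other. A subsample that keeps the first as a maximizer must also keep the second, and must solve four likelihood equations at each. These eight equations force all eight moments in (8). For subjects in general position under these constraints, matching the moments takes eight subjects, although five suffice to make the first point stationary. Appendix C shows that the obstruction survives when the tie is broken slightly.

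## 5 Discussion

We have determined the number of subjects needed to reproduce the MLE in the compound symmetric model. If $V$ is known and the design has full rank, $O(d)$ subjects always suffice. Estimating two covariance parameters raises the worst case to exactly $d(d+2)$. Theorem 3 describes the transition between the linear and quadratic orders.

These results concern what a weighted subsample can represent. Our upper bounds use the full-data fit, so they are benchmarks for subsampling methods and do not speed up the first fit. Our lower bounds concern global maximizers of nonnegatively weighted likelihoods of whole subjects. They do not cover a local search started near $\hat\theta$, or an estimator that also uses full-data summaries.

We have not determined the sharp dependence on $n$ in (6). Unbalanced designs and autoregressive covariances also remain open, since the quadratic form in (3) is then no longer linear in a single variance ratio.

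## Appendix A Auxiliary results

We write $e_k$ for canonical basis vectors. The coordinates of $\mathbb R^{d+1}$ are numbered from $0$, so that $e_0$ corresponds to the response and $e_1$ to the intercept. For every subject, $W_ie_1=0$ and $B_i[e_1]=n$.

### A.1 Diagonal form

Suppose that the stacked $Z_i$ have full column rank, so that $A(t)=W+tB$ is positive definite for $t>0$. The minimum in (4) is attained at

$$v_t=R(t)A(t)^{-1}e_0 .$$

Choose a basis in which $W=\mathrm{diag}(\omega_j)$ and $B=\mathrm{diag}(1-\omega_j)$, with $0\le\omega_j\le1$. Since $We_1=0$, one basis vector can be taken proportional to $e_1$. Let $c_j$ be the zeroth coordinate of the $j$th basis vector, and put $\ell_t(\omega)=\omega+t(1-\omega)$. In this basis,

$$\frac1{R(t)}=\sum_j\frac{c_j^2}{\ell_t(\omega_j)},\qquad (v_t)_j=\frac{R(t)c_j}{\ell_t(\omega_j)}, \tag{A1}$$

and at most $d$ of the $c_j$ are nonzero.

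### A.2 Loewner matrices

Fix distinct $t_1,\dots,t_K\in\mathcal T$, where $1\le K\le d$, and fix $0\le\tau\le1/n$. Define

$$D(t)=\frac{\sqrt t-\sqrt{t_1}}{\sqrt t+\sqrt{t_1}},\qquad \varphi(t)=t^\alpha\{1+\tau D(t)^2\}.$$

The matrices in the next lemma are the shifted Loewner matrix and the Loewner matrix of $\varphi$, familiar from rational interpolation (Mayo and Antoulas, 2007).

**Lemma 1** *There are positive definite $K\times K$ matrices $G$ and $H$, continuous in $\tau$, with the following properties.*

*(i) If $\mathbf 1'x=1$ and $t>0$, then $G[x]+tH[x]\ge\varphi(t)$. Equality holds exactly when $(x,t)=(e_k,t_k)$ for some $k$.*

*(ii) If $t_k=t_1e^{(k-1)h}$ with $0<h\le1$, then $G\succeq n^{-1}e^{-20/h}\,\mathrm{diag}(t_k^\alpha)$.*

*Proof* On $\mathbb C\setminus(-\infty,0]$, the function $D$ is analytic and $|D|\le1$. Thus $|\varphi(z)/z|\le2|z|^{\alpha-1}$, and Cauchy's formula on a keyhole contour gives

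$$\varphi(t)=\int_0^\infty\frac t{t+u}\,\nu(u)\,du,\qquad \nu(u)=\frac{\operatorname{Im}\varphi(-u+\mathrm i0)}{\pi u}.$$

Here $|\pi u^{1-\alpha}\nu(u)-\sin\pi\alpha|\le\tau$. Since $\sin(\pi/n)\ge2/n$, we obtain $u^{\alpha-1}/(n\pi)\le\nu(u)\le u^{\alpha-1}$. Define

$$G[x]=\int_0^\infty\Big(\sum_k\frac{x_kt_k}{t_k+u}\Big)^2\nu(u)\,du,\qquad H[x]=\int_0^\infty\Big(\sum_k\frac{x_k}{t_k+u}\Big)^2u\,\nu(u)\,du.$$

Both forms are finite, positive definite and affine in $\tau$.

For (i), put $f(u)=\sum_kx_kt_k/(t_k+u)$. Then $1-f(u)=u\sum_kx_k/(t_k+u)$. Hence $G[x]+tH[x]$ is the integral against $\nu$ of

$$f^2+\frac tu(1-f)^2=\frac t{t+u}+\frac{t+u}u\Big(f-\frac t{t+u}\Big)^2 .$$

This proves the inequality. Equality means $f(u)\equiv t/(t+u)$, which by uniqueness of partial fractions means $(x,t)=(e_k,t_k)$ for some $k$.

For (ii), put $g(s)=e^{\alpha s/2}/(1+e^s)$ and $\zeta_k=t_k^{\alpha/2}x_k$. Substituting $u=e^s$ gives

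$$G[x]\ge\frac1{n\pi}\int_{\mathbb R}\Big\{\sum_k\zeta_kg(s-\log t_k)\Big\}^2ds.$$

The Fourier transform of $g$ is $\pi/\sin\{\pi(\alpha/2-\mathrm i\omega)\}$, whose modulus is at least $\pi e^{-\pi|\omega|}$. Apply Plancherel's identity and keep only $|\omega|\le\pi/h$, where the functions $e^{-\mathrm i\omega kh}$ are orthogonal. This yields

$$G[x]\ge\frac1{n\pi}\cdot\frac{\pi^2}h\,e^{-2\pi^2/h}\|\zeta\|^2\ge n^{-1}e^{-20/h}\|\zeta\|^2. \qquad\square$$

### A.3 A family of data sets

Let $u_0=\mathbf 1/\sqrt n$, and let $u_1\in\mathbb R^n$ be a unit vector orthogonal to it. To $a,b\in\mathbb R^K$ and $z\in\mathbb R^{d-K}$ we associate the subject with response $y=a_1u_1+b_1u_0$ and design columns

$$\mathbf 1;\qquad (a_1-a_k)u_1+(b_1-b_k)u_0\quad(2\le k\le K);\qquad -z_ju_1\quad(1\le j\le d-K).$$

When $K=d$, there is no $z$. Reparametrize $\beta$ by

$$\mu=\sqrt n\,\beta_1,\qquad x=\Big(1-\sum_{k=2}^K\beta_k,\ \beta_2,\dots,\beta_K\Big)',\qquad \gamma=(\beta_{K+1},\dots,\beta_d)'.$$

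Then $\mathbf 1'x=1$ and $y-X\beta=(a'x+z'\gamma)u_1+(b'x-\mu)u_0$. Let $\mathbb E_w$ denote the $w$-average over subjects. For subjects of this form,

$$-2M_w=n\log2\pi+(n-1)\log\lambda+\log\frac\lambda t+\frac{\mathbb E_w(a'x+z'\gamma)^2}\lambda+\frac{\mathbb E_w(b'x-\mu)^2}{\lambda/t}. \tag{A2}$$

Let $\theta_k$ be the point $(\mu,x,\gamma,\lambda,t)=(0,e_k,0,t_k^\alpha/n,t_k)$. Put $G^w=\mathbb E_waa'$ and $H^w=\mathbb E_wbb'$. If $\theta_k$ maximizes $M_w$, then it is a stationary point, because the parameter space is open. Differentiating (A2) in $\mu$, in $\gamma$, in the two eigenvalues $\lambda$ and $\lambda/t$, and in $x$ along $e_j-e_k$, we get

$$\begin{gathered}\mathbb E_wb_k=0,\qquad \mathbb E_wa_kz=0,\qquad G^w_{kk}=(1-\alpha)t_k^\alpha,\qquad t_kH^w_{kk}=\alpha t_k^\alpha,\\ (G^w+t_kH^w)e_k=t_k^\alpha\mathbf 1.\end{gathered} \tag{A3}$$

Call such a data set *$\tau$-matched* if its full-data averages satisfy

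$$\overline{aa'}=G,\qquad\overline{bb'}=H,\qquad\overline b=0,\qquad\overline{za'}=0,\qquad\overline{zz'}\succ0.$$

In that case $(W+tB)[v(\beta)]=G[x]+tH[x]+t\mu^2+\overline{zz'}[\gamma]$. By Lemma 1(i),

$$F(t)\ge1+\tau D(t)^2,\qquad\text{with equality exactly at }t_1,\dots,t_K. \tag{A4}$$

If $\tau=0$, the maximizers are therefore exactly $\theta_1,\dots,\theta_K$. If $\tau>0$, the unique MLE is $\theta_1$.

### A.4 Sparsification with linear constraints

We use Theorem 1.1 of Lau et al (2024), which builds on Reis and Rothvoss (2020) and Jambulapati et al (2024). For positive semidefinite matrices it states the following. Let $A_1,\dots,A_m$ be $p\times p$ with $\sum_iA_i\preceq I$, and fix a subspace of $\mathbb R^m$ of dimension at least $4m/5$. The subspace contains an $x\in[-1,1]^m$ such that $\|\sum_ix_iA_i\|\le16\sqrt{p/m}$ and at least $c_0m$ coordinates of $x$ are $\pm1$. Here $c_0>0$ is an absolute constant.

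The next lemma is their Theorem 1.2 with the number of constraints made explicit.

**Lemma 2** *Let $A_1,\dots,A_m$ be positive semidefinite $p\times p$ matrices with sum $A$. Let $\mathcal H\subseteq\mathbb R^m$ be a subspace of codimension at most $k$, and let $0<\delta\le1/2$. There is an $s\in[0,\infty)^m$ with at most $C_0(k+p/\delta^2)$ positive entries such that $s-\mathbf 1\in\mathcal H$ and*

$$(1-\delta)A\preceq\sum_is_iA_i\preceq(1+\delta)A.$$

*The constant $C_0$ is absolute.*

*Proof* By restricting to the range of $A$ and changing basis, assume $A=I$. Put $m_*=C_0(k+p/\delta^2)$ with $C_0\ge5$, and start from $s=\mathbf 1$.

Suppose that $s$ has $m'>m_*$ positive entries and $\sum_is_iA_i\preceq2I$. On the support of $s$, apply the quoted theorem to the matrices $s_iA_i/2$ and the subspace $\{x:(s_ix_i)_i\in\mathcal H\}$. After changing the sign of $x$ if necessary, at least $c_0m'/2$ of its coordinates equal $-1$. Replace $s_i$ by $s_i(1+x_i)$. The support size is then at most $(1-c_0/2)m'$, and the matrix sum moves by at most $32\sqrt{p/m'}$.

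Repeat until the support size is at most $m_*$. At every stage the accumulated error is at most $32\sqrt{p/m_*}\,/\{1-(1-c_0/2)^{1/2}\}$. This is at most $\delta$ for large $C_0$, which also maintains the bound $2I$. $\square$

We apply Lemma 2 to the block matrices $\mathrm{diag}(W_i,B_i)/m$ with $w=s/m$, and we always include the constraint $\sum_iw_i=1$. Thus $k$ homogeneous linear constraints on $w-\mathbf 1/m$ can be met by a subsample of size $O(k+d/\delta^2)$ that satisfies

$$(1-\delta)(W+tB)\preceq W_w+tB_w\preceq(1+\delta)(W+tB)\qquad\text{for all }t>0. \tag{A5}$$

## Appendix B Proof of Theorem 1

By (A1),

$$\frac d{dt}\frac1{F(t)}=t^{\alpha-1}\sum_jc_j^2\,\frac{\alpha\omega_j-(1-\alpha)(1-\omega_j)t}{\ell_t(\omega_j)^2}.$$

The sum has at most $d$ nonzero terms, so over a common denominator its numerator has degree at most $2d-1$. The numerator is not identically zero, because $R$ is rational and $t^\alpha$ is not. Between any two local maxima of $1/F$ there is another critical point. Hence there are at most $d$ local maxima.

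For the converse, take $K=d$ and $\tau=0$ in Appendix A. The $2d$ subjects

$$(a,b)=\big(\sqrt d\,G^{1/2}e_l,\ \pm\sqrt d\,H^{1/2}e_l\big),\qquad l=1,\dots,d,$$

form a $0$-matched data set. Its maximizers are exactly $\theta_1,\dots,\theta_d$. $\square$

## Appendix C Proof of Theorem 2

Put $N=d(d+2)$.

### C.1 Upper bound

Let $\mathcal S$ be the space of pairs $S=(S^W,S^B)$ of symmetric $(d+1)\times(d+1)$ matrices with $S^We_1=0$. Its dimension is $d(d+1)/2+(d+1)(d+2)/2=N+1$. It contains each $S_i=(W_i,B_i)$. Define $M_S$ by

$$-2M_S(\theta)=\frac{S^B[e_1]}n\{n\log(2\pi\lambda)-\log t\}+\lambda^{-1}(S^W+tS^B)[v(\beta)].$$

This is linear in $S$, and $M_{S_i}$ is the log-likelihood of subject $i$.

By Carathéodory's theorem for cones, $(W,B)=\sum_{i\in\mathcal I}w_iS_i$ with $w_i>0$ and linearly independent $S_i$. Evaluating the second component at $e_1$ gives $\sum_iw_i=1$. Since $M_w=M$, we are done if $|\mathcal I|\le N$. Otherwise $\{S_i\}_{i\in\mathcal I}$ is a basis of $\mathcal S$.

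Since $d\ge2$, we can choose $g\in\mathbb R^d$ with $g_1=1$ that differs from every subject mean $\bar x_i=X_i'\mathbf 1/n$. Put $f=(g'\hat\beta,g')'$ and

$$S^\circ=\Big((n-1)\hat\lambda\,e_0e_0',\ \ (\hat\lambda/\hat t)\,e_0e_0'+n\,ff'\Big)\in\mathcal S.$$

Up to an additive constant,

$$-2M_{S^\circ}(\theta)=(n-1)\Big(\log\lambda+\frac{\hat\lambda}\lambda\Big)+\Big(\log\frac\lambda t+\frac{\hat\lambda/\hat t}{\lambda/t}\Big)+\frac{nt}\lambda\{g'(\hat\beta-\beta)\}^2 .$$

Each term is minimized at $\hat\theta$, so $\hat\theta$ maximizes $M_{S^\circ}$.

Write $S^\circ=\sum_{i\in\mathcal I}q_iS_i$; as above, $\sum_iq_i=1$. Suppose that all $q_i\ge0$, and take $i$ with $q_i>0$. The range of $B_i$ is spanned by $(\bar y_i,\bar x_i')'$, and it must lie in $\mathrm{span}(e_0,f)$. Thus $\bar x_i$ is a multiple of $g$. Both have first entry $1$, so $\bar x_i=g$, a contradiction.

Hence some $q_i$ is negative. Let $\kappa=\min\{w_i/|q_i|:q_i<0\}$. Then $(w+\kappa q)/(1+\kappa)$ is a subsample of size at most $N$. Its log-likelihood is $(M+\kappa M_{S^\circ})/(1+\kappa)$, whose unique maximizer is $\hat\theta$.

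### C.2 Lower bound

Use Appendix A with $K=d$, any distinct $t_1,\dots,t_d\in\mathcal T$, and at first $\tau=0$. A subject is a point $p=(a,b)\in\mathbb R^{2d}$. Let $s(p)\in\mathbb R^{N+1}$ list the distinct monomials in $(1,b,aa',bb')$. Let $s^*$ be the corresponding list for $(1,0,G,H)$. Define

$$Q[p]=\sum_{k=2}^d\frac{a_k^2+t_kb_k^2}{t_k^\alpha}-(d-1)\frac{a_1^2+t_1b_1^2}{t_1^\alpha},\qquad\mathcal C=\{p:Q[p]=0\}.$$

**Step 1. If all subjects lie in $\mathcal C$ and $\theta_1$ maximizes $M_w$, then $\mathbb E_ws(p)=s^*$.**

By (A2),

$$-2M_w(\theta_k)=n\log(2\pi/n)+n\,t_k^{-\alpha}\,\mathbb E_w(a_k^2+t_kb_k^2).$$

For subjects in $\mathcal C$, the value $M_w(\theta_1)$ is therefore the average of $M_w(\theta_2),\dots,M_w(\theta_d)$. So every $\theta_k$ is a maximizer, and (A3) holds for every $k$.

These equations determine $\mathbb E_wb$ and the diagonals of $G^w$ and $H^w$. For $j\ne k$ they also give

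$$G^w_{jk}+t_kH^w_{jk}=t_k^\alpha,\qquad G^w_{jk}+t_jH^w_{jk}=t_j^\alpha,$$

which determine the off-diagonal entries. The $0$-matched data set of Appendix B satisfies the same equations. Hence $\mathbb E_ws(p)=s^*$.

**Step 2. There are $p_1,\dots,p_{m_0}\in\mathcal C$ such that $s^*$ is a convex combination of all the $s(p_i)$ with positive weights, but is not a linear combination of fewer than $N$ of them.**

The form $Q$ is indefinite and nondegenerate in at least four variables, so it is an irreducible polynomial. Every nonempty relatively open set $O\subseteq\mathcal C$ contains a smooth piece of dimension $2d-1$. The common real zeros of two coprime polynomials have dimension at most $2d-2$. Thus a polynomial of degree at most two that vanishes on $O$ is a scalar multiple of $Q$.

Now $Q[p]$ is a linear function of $s(p)$; let $E$ be the kernel of that linear function. It follows that $s(O)$ spans the $N$-dimensional space $E$ for every such $O$. In particular, the preimage under $s$ of a proper subspace of $E$ is closed and nowhere dense in $\mathcal C$.

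Choose $p_1,\dots,p_N\in\mathcal C$ whose images form a basis of $E$. Put $\Gamma=\mathrm{diag}(G,H)$. Since $G_{kk}+t_kH_{kk}=t_k^\alpha$, we have $\mathrm{tr}(Q\Gamma)=0$. For small $\delta>0$, the matrix

$$\Gamma_\delta=\frac{\Gamma-2\delta\sum_{i\le N}p_ip_i'}{1-2N\delta}$$

is positive definite and satisfies $\mathrm{tr}(Q\Gamma_\delta)=0$. Write $\Gamma_\delta=\Lambda\Lambda'$ with $\Lambda'Q\Lambda$ diagonal. This diagonal matrix has trace zero, so all the points $\Lambda\zeta$ with $\zeta\in\{-1,1\}^{2d}$ lie in $\mathcal C$.

Give weight $\delta$ to each of $\pm p_1,\dots,\pm p_N$, and spread the remaining weight equally over the points $\Lambda\zeta$. The resulting distribution has mean $0$ and second moment $\Gamma$. Listing its points as $p_1,\dots,p_{m_0}$, we obtain $s^*=\sum_iw_i^*s(p_i)$ with all $w_i^*>0$.

Such a representation persists when the points move slightly within $\mathcal C$. Indeed, keep $w_i^*$ for $i>N$ and solve in $E$ for the first $N$ weights. They remain positive by continuity, and the weights sum to one because $s$ has a constant coordinate.

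Move the points one at a time, so that $s(p_i)$ avoids every subspace spanned by $s^*$ and at most $N-2$ of $s(p_1),\dots,s(p_{i-1})$. These are finitely many proper subspaces of $E$, so arbitrarily small moves suffice. If $s^*$ were a linear combination of at most $N-1$ of the $s(p_i)$, the last one with a nonzero coefficient would lie in a subspace that it avoids. This proves Step 2.

**Step 3. Breaking the tie.**

Let $\mathcal W$ be the compact set of probability vectors on $\{1,\dots,m_0\}$ with fewer than $N$ positive entries. By Steps 1 and 2, $\theta_1$ does not maximize $M_w$ for any $w\in\mathcal W$.

We claim that there are $\delta_1>0$ and a neighborhood $U$ of $\theta_1$ with the following property: if each $p_i$ moves by less than $\delta_1$ in $\mathbb R^{2d}$, then no $w\in\mathcal W$ has a maximizer in $U$. Otherwise there would be configurations converging to $(p_i)$, weights $w^{(j)}\to w\in\mathcal W$, and corresponding maximizers $\theta^{(j)}\to\theta_1$. For each fixed $\theta$, the inequality comparing $\theta^{(j)}$ with $\theta$ would pass to the limit. Then $\theta_1$ would maximize $M_w$, a contradiction.

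Take a small $\tau>0$ and a positive rational probability vector $w'$ close to $w^*$. Apply a linear map to the vectors $a$ and an affine map to the vectors $b$ so that their $w'$-moments become

$$\mathbb E_{w'}b=0,\qquad\mathbb E_{w'}aa'=G,\qquad\mathbb E_{w'}bb'=H,$$

with $G$ and $H$ now taken at this $\tau$. Centering and multiplying by symmetric square roots gives such maps. They tend to the identity as $\tau\to0$ and $w'\to w^*$, so we may assume that each point moves by less than $\delta_1$.

Repeat the points in proportion to $w'$. The resulting data set is $\tau$-matched, so its unique MLE is $\theta_1$. After merging repeated subjects, any subsample of size less than $N$ corresponds to a member of $\mathcal W$. It therefore has no maximizer in $U$. $\square$

*Proof of Remark 2* The compactness argument of Step 3 applies equally to the final data set, with each subject perturbed separately. This gives the statement about subsamples, after shrinking $U$.

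The matrix $B$ is positive definite, and the kernel of $W$ is spanned by $e_1$, which stays in the kernel after perturbation. So $(W+tB)[v]$ changes by a factor that tends to one uniformly in $t$ and $v$. By (A4), the perturbed $F$ attains its minimum, and its minimizers tend to $t_1$. The corresponding $\beta$ and $\lambda$ converge as well, so the full-data maximizers eventually lie in $U$. $\square$

## Appendix D Proof of Theorem 3

### D.1 Upper bound

The proof combines two known ideas. The first is that preserving a quadratic form at its minimizer improves a spectral error $\delta$ to $\delta^2$, as in work on effective resistances (Jambulapati and Sidford, 2018; Chu et al, 2018). The second is skeleton approximation of resolvents (Druskin et al, 2009).

Existence and uniqueness of the MLE imply that the stacked $Z_i$ have full column rank, so Appendix A.1 applies. Write $\|v\|_t^2=A(t)[v]$, and fix an integer $K\ge4$.

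Put $t_0=\hat t$. If $L<\infty$, take a lattice of spacing $L/K$ that avoids $\log\hat t$ and the endpoints of $\log\mathcal T$. Let $\log t_1,\dots,\log t_K$ be its points in $\log\mathcal T$. If $L=\infty$, use only the node $t_0$. Let $\Pi(t)$ be the product of $\Delta(t,t_k)$ over all nodes.

Since $L\ge1$, every $t\in\mathcal T$ has at least $\lfloor K/L\rfloor$ lattice nodes with $|\log(t/t_k)|\le1$. Each of these satisfies $\Delta(t,t_k)^2\le\tanh^2(1/2)<e^{-1}$. Hence

$$\Pi(t)^2\le e^{1-K/L}\Delta(t,\hat t)^2. \tag{D1}$$

We first show that for each $t$ there is a vector $\tilde v$ in the span of the $v_{t_k}$ with

$$\|v_t-\tilde v\|_t^2\le\Pi(t)^2R(t). \tag{D2}$$

This is trivial if $t$ is a node. Otherwise put

$$\psi(z)=\prod_k\frac{t-t_k}{t+t_k}\cdot\frac{z-t_k}{z+t_k}.$$

Since $\psi(-t)=1$, partial fractions give $\{1-\psi(z)\}/(z+t)=\sum_k\kappa_k/(z+t_k)$ for some constants $\kappa_k$. With $z=\omega/(1-\omega)$, this becomes

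$$\frac{1-\psi(z)}{\ell_t(\omega)}=\sum_k\frac{\kappa_k}{\ell_{t_k}(\omega)},$$

and the identity extends to $\omega=1$ by continuity. Put $z_j=\omega_j/(1-\omega_j)\in[0,\infty]$. By (A1), the vector $\tilde v$ with coordinates $\{1-\psi(z_j)\}(v_t)_j$ lies in the required span. Since $|\psi|\le\Pi(t)$ on $[0,\infty]$ and $A(t)$ is diagonal in this basis, (D2) follows.

Put $E(t)=W_w+tB_w-A(t)$. We impose the constraints

$$(W_w-W)v_{t_k}=(B_w-B)v_{t_k}=0\ \text{ for all nodes},\qquad E(t)[v_t]=0\ \text{ for all }t>0. \tag{D3}$$

The first group consists of $O(Kd)$ linear equations in $w-\mathbf 1/m$. For the second, $v_t$ is proportional to $\mathrm{adj}\{A(t)\}e_0$, whose entries are polynomials of degree at most $d$. So this group says that a polynomial of degree at most $2d+1$ vanishes, which amounts to $2d+2$ linear equations. By Lemma 2, a subsample of size $O(Kd)$ satisfies (D3) and (A5) with $\delta=K^{-1/2}\le1/2$.

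Every $v(\beta)$ has the form $v_t+h$ with $e_0'h=0$, and then $h'A(t)v_t=0$. Also $E(t)\tilde v=0$. Therefore

$$\begin{aligned}(W_w+tB_w)[v_t+h]&=R(t)+2h'E(t)(v_t-\tilde v)+(W_w+tB_w)[h]\\&\ge R(t)-2\delta\|h\|_t\|v_t-\tilde v\|_t+(1-\delta)\|h\|_t^2\\&\ge R(t)-2\delta^2\|v_t-\tilde v\|_t^2 .\end{aligned}$$

Together with (D1) and (D2), this proves the lower inequality in (7). Taking $h=0$ proves the upper one. At $t=\hat t$ we have $\tilde v=v_t$, so $R_w(\hat t)=R(\hat t)$, and this minimum is attained only at $\hat\beta$.

Take $K=\max(4,\lceil18\Psi\rceil)$. For finite $L$, put $\chi=1/(\varepsilon L)$. Then

$$Ke^{K/L}\ge18L(1+\chi)\log(1+\chi)\ge18L\chi=18/\varepsilon .$$

The same bound is immediate when $L=\infty$. By (5) and (7), with $\Delta=\Delta(t,\hat t)$ and $t\ne\hat t$,

$$F_w(t)\ge F(\hat t)(1+\varepsilon\Delta^2)(1-\varepsilon\Delta^2/3)>F(\hat t)=F_w(\hat t).$$

So $w$ is lossless and has size $O\{d(1+\Psi)\}$. Combining this with Theorem 2(a) proves the upper bound in (6).

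### D.2 Lower bound

Let $1\le K\le d/2$, and put $P=d-K+1$, $h=\min(1,L/K)$ and $\tau=4\varepsilon$. Since $(K-1)h<L$, we can choose nodes $t_k=t_1e^{(k-1)h}$ in $\mathcal T$. Let $G$ and $H$ be given by Lemma 1.

Choose $K\times K$ matrices $\mathsf A$ and $\mathsf B$ with $\mathsf A\mathsf A'=KG$ and $\mathsf B\mathsf B'=KH$. Multiplying on the right by orthogonal matrices, we can make the first row of $\mathsf A$ equal to $\sqrt{G_{11}}\,\mathbf 1'$ and the first row of $\mathsf B$ equal to $\sqrt{KH_{11}}\,e_1'$. Denote their columns by $a^{(l)}$ and $b^{(l)}$. Let $z^{(1)},\dots,z^{(P)}$ be the vertices of a nondegenerate simplex in $\mathbb R^{P-1}$ with centroid $0$.

Consider the $2KP$ subjects $(a^{(l)},\pm b^{(l)},z^{(j)})$. They form a $\tau$-matched data set with MLE $\theta_1$. Since $\Delta(t,t_1)=2|D|/(1+D^2)\le2|D|$, inequality (A4) shows that the data have margin $\varepsilon$.

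Let $w$ be a lossless subsample of size $r$. Let $w_{jl}$ be the total weight of the two subjects indexed by $(j,l)$, and put $\bar w_l=\sum_jw_{jl}$. Both $w$ and the uniform weights satisfy (A3) with $k=1$. This has three consequences.

1. The equation $\mathbb E_wa_1z=0$ gives $\sum_lw_{jl}=1/P$ for every $j$, because $a_1$ is a nonzero constant. In particular, $r\ge P$.
2. The equation for $H^w_{11}$ gives $\bar w_1=1/K$. Hence $H^we_1=He_1$.
3. The last equation in (A3) then gives $G^we_1=Ge_1$, that is, $\mathsf A(\bar w-\mathbf 1/K)=0$. So $\bar w=\mathbf 1/K$, and therefore $G^w=G$ and $H^w=H$.

Define $\xi_j\in\mathbb R^K$ by $\xi_{jl}=Pw_{jl}-1/K$, and put $g_{jk}=(\mathsf A\xi_j)_k$. Since $\sum_j\xi_j=0$, we have $\sum_jg_{jk}=0$. For each $k$ there is thus a $\gamma$ with $z^{(j)\prime}\gamma=-g_{jk}$ for all $j$. Moreover, $P\sum_lw_{jl}a_k^{(l)}$ equals $g_{jk}$ plus a term that does not depend on $j$. Evaluating (4) at $(\mu,x,\gamma)=(0,e_k,\gamma)$ gives

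$$R_w(t_k)\le\sum_{j,l}w_{jl}\big(a_k^{(l)}-g_{jk}\big)^2+t_kH_{kk}=\varphi(t_k)-\frac1P\sum_jg_{jk}^2 .$$

Losslessness requires $F_w(t_k)\ge F_w(t_1)=1$, and $\varphi(t_k)\le(1+\tau)t_k^\alpha$. Hence $P^{-1}\sum_jg_{jk}^2/t_k^\alpha\le\tau$ for every $k$.

By Lemma 1(ii), every squared singular value of the square matrix $\mathrm{diag}(t_k^{-\alpha/2})\mathsf A$ is at least $Kn^{-1}e^{-20/h}$. Summing the last inequality over $k$ therefore yields

$$\frac1P\sum_j\|\xi_j\|^2\le n\tau e^{20/h}.$$

Let $r_j\ge1$ be the number of positive entries of the probability vector $(Pw_{jl})_l$. Then $\|\xi_j\|^2\ge1/r_j-1/K$ and $\sum_jr_j\le r$. By Jensen's inequality,

$$\frac Pr\le\frac1K+4n\varepsilon e^{20/h}. \tag{D4}$$

Now put $c_1=1/(4ne^{20})$ and $K=\max\{1,\lfloor\min(d/2,c_1\Psi)\rfloor\}$. If $K=1$, then $r\ge P=d$. Otherwise $K\le c_1\Psi$. For finite $L$, with $\chi=1/(\varepsilon L)$,

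$$20/h\le20+20K/L\le20+\tfrac12\log(1+\chi).$$

Using $\log(1+\chi)\le\chi/\sqrt{1+\chi}$, we obtain

$$4n\varepsilon Ke^{20/h}\le\varepsilon L\sqrt{1+\chi}\,\log(1+\chi)\le1 .$$

For $L=\infty$ the same bound follows from $h=1$ and $K\le c_1/\varepsilon$. Thus (D4) gives $r\ge PK/2$.

In all cases $r\ge dK/4$. Since $\max(1,\lfloor y\rfloor)\ge(1+y)/3$ for $y\ge0$, we conclude that $r\ge(c_1/12)\,d\min(d,1+\Psi)$. $\square$

## Appendix E Proof of Theorem 4

The stacked design of a lossless subsample must have rank $d$, so its size is at least $d/n$.

For the upper bound, let $(\beta^*,\lambda^*,t^*)$ be the true parameter, and put $v^*=v(\beta^*)$. Define $W_{\min}=\min_\beta W[v(\beta)]$ and $B_{\min}=\min_\beta B[v(\beta)]$. The variables $mW[v^*]/\lambda^*$ and $mt^*B[v^*]/\lambda^*$ are chi-squared with $m(n-1)$ and $m$ degrees of freedom. The reductions $m(W[v^*]-W_{\min})/\lambda^*$ and $mt^*(B[v^*]-B_{\min})/\lambda^*$ are chi-squared with at most $d$ degrees of freedom. Hence, simultaneously for all $t>0$,

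$$0\le R(t)-W_{\min}-tB_{\min}\le(1+t)\,O_p(d/m). \tag{E1}$$

It follows that $F(t)$ converges in probability, uniformly on compact sets, to $\lambda^*(n-1+t/t^*)t^{-\alpha}$. This limit has a strict minimum at $t^*$. With probability tending to one, $F$ therefore has a local minimizer $\hat t$ inside a fixed compact neighborhood of $t^*$ in $\mathcal T$.

Put $\hat v=v_{\hat t}$ and $\hat R=R(\hat t)$. Since $R'(\hat t)=B[\hat v]$, stationarity gives

$$W[\hat v]=(1-\alpha)\hat R,\qquad\hat tB[\hat v]=\alpha\hat R .$$

By (E1), $\eta=(\hat R-W_{\min}-\hat tB_{\min})/\hat R$ is $o_p(1)$. Both $W[\hat v]-W_{\min}$ and $\hat t(B[\hat v]-B_{\min})$ are at most $\eta\hat R$.

Let $e_0'h=0$, and put $g=h'W\hat v=-\hat t\,h'B\hat v$. The quadratic $\kappa\mapsto W[\hat v+\kappa h]-W_{\min}$ is nonnegative, so $g^2\le\eta\hat R\,W[h]$. In the same way, $g^2\le\eta\hat R\,\hat tB[h]$. With $s=t/\hat t$, these inequalities give

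$$(1+s)g^2\le\eta\hat R\,A(t)[h]. \tag{E2}$$

Let $w$ be any subsample that satisfies $W_w\hat v=W\hat v$, $B_w\hat v=B\hat v$ and (A5) with $\delta=1/2$. By (E2),

$$\begin{aligned}(W_w+tB_w)[\hat v+h]&\ge\hat R(1-\alpha+\alpha s)+2(1-s)g+\tfrac12A(t)[h]\\&\ge\hat R\Big\{1-\alpha+\alpha s-2\eta\frac{(1-s)^2}{1+s}\Big\}.\end{aligned} \tag{E3}$$

The ratio of $1-\alpha+\alpha s-s^\alpha$ to $(1-s)^2/(1+s)$ is positive and continuous for $s\ne1$. Its limits at $0$, $1$ and $\infty$ are $1-\alpha$, $\alpha(1-\alpha)$ and $\alpha$. So it is bounded below by some $c_n>0$.

On the event $2\eta<c_n$, whose probability tends to one, (E3) gives $R_w(t)>\hat Rs^\alpha$ for $t\ne\hat t$. At $t=\hat t$, the value at $h=0$ is $\hat R$, and the first line of (E3) shows that every other $h$ gives a larger value. Thus all such $w$ have the same unique maximizer.

The full-data weights are one such $w$. By Lemma 2, another has size at most $Cd$. $\square$
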